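# Lower Bounds for the Policies Returned by Real-Time Dynamic Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Real-Time Dynamic Programming (RTDP) improves a table of cost estimates for a Stochastic Shortest-Path problem, and a policy must be extracted when it stops. We show that the usual choice can fail forever. In a problem with six non-goal states, the zero heuristic and exact arithmetic, RTDP applies only optimal controls, yet at every step the unique greedy policy reaches the goal with probability 0. Repeating the last control applied in each state can fail after each of the first $2^{\Omega(n/\log n)}$ trials, on $n$-state problems with a monotonic heuristic, costs at least 1 and optimal costs at most $3n$. For such problems and any fixed accuracy, we give a nearly matching bound of $2^{O(n\log n)}$ on the expected number of failures, and show that polynomially many trials suffice for the randomized policy that imitates the control frequencies of the run.

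## 1. Introduction

Stochastic Shortest-Path (SSP) problems model an agent that must reach a goal at least expected cost when the effects of its controls are random. Real-Time Dynamic Programming (RTDP) solves them by simulating trials from a fixed initial state and updating the estimate of each state it meets (Barto, Bradtke, & Singh, 1995). The estimates converge on the relevant states, but in general only in the limit, so the algorithm has to be interrupted and asked for a policy.

Bonet (n.d.) asks how good that policy is. For monotonic heuristics, he bounds the expected length of a trial, and he bounds the loss of a greedy policy *provided that it is proper*, that is, sure to reach the goal. For finite-horizon problems, Efroni, Merlis, Ghavamzadeh, and Mannor (2019) later proved that, with high probability, the greedy policy is near-optimal in all but polynomially many trials. One would expect a similar unconditional guarantee for SSPs.

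In this paper, we show that there is none, and we determine how the answer depends on the way the policy is extracted. Assume a monotonic heuristic, $n$ states, costs at least 1, and optimal costs at most $B$, with $B$ polynomial in $n$. Fix $0<\varepsilon<1$. Call a policy good if, when allowed to give up with probability $\varepsilon$, it reaches the goal at no more than $1+\varepsilon$ times the optimal expected cost. The worst-case number of trials needed to obtain a good policy is

- infinite, if the policy is greedy with respect to the table;
- between $2^{\Omega(n/\log n)}$ and $2^{O(n\log n)}$, if it repeats the last control applied in each state;
- $O(nB)$, with any fixed confidence, if it draws controls with their empirical frequencies.

The lower bounds hold for every tie-breaking rule. They also hold at all the stopping points in question simultaneously, so a careful choice of when to stop does not help.

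Section 2 fixes the definitions. Section 3 contains the lower bounds and Section 4 the upper bounds. Section 5 discusses related work and open questions.

## 2. Preliminaries

Our notation follows Bertsekas (1995) and Bonet (n.d.). The bracket $[\![\varphi]\!]$ is 1 if $\varphi$ holds and 0 otherwise.

### 2.1 Stochastic Shortest-Path Problems

An SSP has states $1,\dots,n$ and an absorbing, cost-free goal $t$. The initial state is 1. Each state has finitely many controls. Control $u$ in state $i$ costs $g(i,u)$ and leads to $j$ with probability $p(i,u,j)$. We assume that

(A1) some stationary policy is *proper*, i.e. reaches $t$ with probability 1 from every state;

(A2) $g(i,u)\ge1$ for $i\ne t$;

(A3) $p(i,u,i)=0$ for $i\ne t$.

These are Bonet's assumptions, with the positive costs rescaled. For a vector $J$ with $J(t)=0$, let

$$Q_J(i,u)=g(i,u)+\sum_j p(i,u,j)J(j),$$

$$(T_\mu J)(i)=Q_J(i,\mu(i)),\qquad (TJ)(i)=\min_u Q_J(i,u).$$

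A control that attains the minimum is *greedy* for $J$. The optimal cost vector $J^*$ is the unique fixed point of $T$, and $T^kJ\to J^*$ for all $J$ (Bertsekas, 1995). The class of *monotonic* heuristics is $\mathcal J=\{J:0\le J\le TJ\}$, and its members satisfy $J\le J^*$. We write

$$B=\max_i J^*(i),\qquad \Delta=\sum_i\big(J^*(i)-J(i)\big)\le nB .$$

### 2.2 Real-Time Dynamic Programming

We number the steps of RTDP consecutively across trials. It starts with $X_0=1$ and a table $J_0=J\in\mathcal J$. At step $k$ it

1. chooses a control $U_k$ in state $X_k$ that is greedy for $J_k$;
2. obtains $J_{k+1}$ by replacing the entry of $X_k$ with $(TJ_k)(X_k)$;
3. draws $Y_k$ from $p(X_k,U_k,\cdot)$.

If $Y_k\ne t$, then $X_{k+1}=Y_k$. Otherwise the trial ends and $X_{k+1}=1$. Since $T$ preserves order, induction gives $J_k\in\mathcal J$ and $J_k\le J_{k+1}\le J^*$. Arithmetic is exact unless we say otherwise.

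### 2.3 Resulting Policies

**Definition 1 (Resulting policies)** *Suppose RTDP is stopped with table $J_k$.*

- *A* greedy policy *uses a control that is greedy for $J_k$ in each state.*
- *The* marked policy *uses, in each visited state, the control that RTDP applied there last.*
- *The* frequency policy *draws a control anew at each arrival in a visited state, in proportion to the number of times RTDP applied it there.*

*The last two use a greedy control in unvisited states.*

Marking the best control at each update is how LAO\* records its solution (Hansen & Zilberstein, 2001).

A single unvisited state can give any of these policies infinite cost, even if it is rarely reached. We therefore use a more tolerant criterion.

**Definition 2 (Good policies)** *Let $0<\varepsilon<1$. Given a set $G$ of state-control pairs, run a policy from state 1 and abort just before it would use a pair outside $G$. The policy is* $\varepsilon$-good *if, for some $G$, this run reaches $t$ with probability at least $1-\varepsilon$ and has expected cost at most $(1+\varepsilon)J^*(1)$.*

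Our lower bounds concern only the probability of reaching $t$ from state 1, so they do not depend on the details of this definition.

Finally, Bonet calls $\mu$ *greedy of order $k$* for $J$ if it is greedy for each of $J,TJ,\dots,T^{k-1}J$. His loss bound (Corollary 11) assumes both this and that $\mu$ reaches $t$ within $k$ steps with positive probability from every state.

## 3. Lower Bounds

### 3.1 The Greedy Policy

RTDP consults the greedy control of a state only while it is in that state. A bad control can therefore look best at other times and never be tried. The following problem has two such controls, which take turns.

| State | Control | Cost | Successors |
|---|---|---|---|
| 1 | $a$ | 24 | 2 |
| 2 | $a$ | 16 | 3 |
| 2 | $b$ | 11 | 1 with probability $3/8$, otherwise 5 |
| 3 | $a$ | 8 | 4 |
| 4 | $a$ | 1 | 1 with probability $1/8$, otherwise $t$ |
| 4 | $b$ | 2 | 3 with probability $3/8$, otherwise 5 |
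| 5, 6 | $a$ | 2 | $t$ |
| 5, 6 | $b$ | 1 | the other one of 5, 6 |

We call a pair of states like $\{5,6\}$ a *trap*. While both entries are 0, the greedy policy moves between the two states forever.

**Theorem 1** *This problem satisfies A1–A3. Started from $J=0$, RTDP applies only optimal controls, and $J_k\to J^*$ geometrically on states 1 to 4. For every $k\ge0$, the greedy policy for $J_k$ is unique and reaches $t$ from state 1 with probability 0.*

*Proof:* Using $a$ everywhere is proper. Substitution shows that $J^*=(56,32,16,8,2,2)$ and that $a$ is optimal everywhere. Let $e_i=J^*(i)-J_k(i)$. While the trap is unvisited,

$$\begin{aligned}
Q_{J_k}(2,a)&=32-e_3, & Q_{J_k}(2,b)&=32-\tfrac38e_1,\\
Q_{J_k}(4,a)&=8-\tfrac18e_1, & Q_{J_k}(4,b)&=8-\tfrac38e_3 .
\end{aligned}$$

Thus $b$ is strictly better in state 2 exactly when $e_1/e_3>8/3$, and in state 4 exactly when $e_1/e_3<3$.

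Let $c=8\cdot2^{-r}$. Let $z=7c$ for $r=0$ and $z=8c$ for $r>0$. We claim that the run is as follows.

| $k$ | $X_k$ | $(e_1,e_2,e_3,e_4)$ | $e_1/e_3$ | Greedy in 2 | Greedy in 4 |
|---|---|---|---|---|---|
| $4r$ | 1 | $(z,4c,2c,c)$ | $7/2$ or $4$ | $b$ | $a$ |
| $4r+1$ | 2 | $(4c,4c,2c,c)$ | $2$ | $a$ | $b$ |
| $4r+2$ | 3 | $(4c,2c,2c,c)$ | $2$ | $a$ | $b$ |
| $4r+3$ | 4 | $(4c,2c,c,c)$ | $4$ | $b$ | $a$ |

The first row holds for $r=0$. In each row RTDP applies $a$. In states $i=1,2,3$ the update replaces $e_i$ by $e_{i+1}$, which gives the next row. In state 4 it replaces $e_4$ by $e_1/8=c/2$. The next state is 1 whether or not the trial ends, so we obtain the first row for $r+1$. This proves the claim.

All comparisons are strict, and the greedy policy uses $b$ in the trap. If it uses $b$ in state 2, it stays within $\{1,2,5,6\}$. If it uses $b$ in state 4, it has no transition to $t$ at all. Every row falls under one of these cases. □

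The greedy policy always reaches state 5, where the residual $(TJ_k-J_k)(5)$ is 1. Hence the usual termination test, which asks for small residuals on all states reachable under the greedy policy, never succeeds with a tolerance below 1.

Assuming that all policies are proper does not restore a guarantee. Replace the trap by one state whose only control goes to $t$ at cost $M\ge1$. The run is unchanged and $J^*(1)=56$, but every greedy policy costs at least $M$ from state 1.

One may also try to repair the table with a few sweeps of Value Iteration, or to accept only policies that are greedy of high order.

**Theorem 2** *For every $d\ge0$ there are an SSP satisfying A1–A3, with $n=3d+7$ and $B=8d+19$, and a heuristic $J\in\mathcal J$ such that:*

*(i) for all $k\ge0$ and $0\le j\le d$, every policy that is greedy for $T^jJ_k$ reaches $t$ from state 1 with probability 0;*

*(ii) after every trial, the greedy policy is greedy of order $d+1$.*

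*Proof:* Let $L=2d+5$, $\lambda=1-1/L$ and $\beta=\lambda(1+\lambda)/2$. Then $\lambda^2<\beta<\lambda$ and $\lambda^{L-1}\le1/2$. The states are $1,\dots,L$, $y_0,\dots,y_d$ and $y_0'$. Put $V(i)=4L-i$. The controls are as follows.

- In $i<L$, control $a$ moves to $i+1$ at cost 1.
- In $L$, control $a$ moves to 1 with probability $\lambda^{L-1}$ and otherwise to $t$. It costs $V(L)-\lambda^{L-1}V(1)\ge L$.
- In $i\in\{2,d+4\}$, a second control $b$ moves to $i-1$ with probability $\beta$ and otherwise to $y_d$. It costs $V(i)-\beta V(i-1)-(1-\beta)d$. This equals $(1-\beta)(V(i)-d)-\beta\ge 2L/L-1=1$.
- For $l\ge1$, state $y_l$ moves to $y_{l-1}$ at cost 1.
- States $y_0,y_0'$ can move to each other at cost 1, or to $t$ at cost $d+2$.

Then $J^*(i)=V(i)$ and $J^*(y_l)=l+d+2$. Take $J(i)=V(i)-\lambda^i$, $J(y_l)=l$ and $J(y_0')=0$.

Write $e=V-J_k$ on $1,\dots,L$. While $y_d$ is unvisited, the difference $V(i)-Q_{J_k}(i,u)$ is $e(i+1)$ for control $a$ in $i<L$, is $\lambda^{L-1}e(1)$ in state $L$, and is $\beta e(i-1)$ for control $b$. For $k=0$ each of these is at most $\lambda^i$, so $J\in\mathcal J$.

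We claim that RTDP cycles through $1,\dots,L$, and that when it arrives at $x$ in round $r\ge0$,

$$e(i)=\lambda^{r+i+[\![i<x]\!]}\qquad(1\le i\le L).\tag{1}$$

Indeed, (1) gives $\beta e(x-1)=\beta\lambda^{r+x}<e(x+1)$ whenever $x$ has two controls, so $a$ is applied. The new value of $e(x)$ is $\lambda^{r+x+1}$, also for $x=L$. This preserves (1).

The intervals $[i,i+d+1]$ for $i=2$ and $i=d+4$ are disjoint. Choose $i$ so that its interval does not contain $x=X_k$. By (1), there is $c>0$ with $e(l)=c\lambda^l$ for $i-1\le l\le i+d+1$. The states $i+1,\dots,i+d$ have only control $a$. Hence, for $j\le d$,

$$(T^jJ_k)(i+1)=V(i+1)-c\lambda^{i+1+j},\qquad (T^jJ_k)(y_d)=d,$$

while using $a$ for $j$ steps gives

$$(T^jJ_k)(i-1)\le V(i-1)-c\lambda^{i-1+j}.$$

Since $\beta>\lambda^2$, the only greedy control for $T^jJ_k$ in state $i$ is $b$. Also, $T^jJ_k$ equals $j$ at $y_0$ and $y_0'$, and $1+j<d+2$. So a greedy policy neither passes state $i$ nor leaves $\{y_0,y_0'\}$, which proves (i).

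After a trial we have $x=1$, so the argument applies to both values of $i$. The same policy is then greedy for all $j\le d$, which proves (ii). □

The order in (ii) is optimal up to a constant factor. If $\mu$ is greedy of order $k$ for $J\in\mathcal J$, then $T_\mu^kJ=T^kJ\le J^*$. From any state, $\mu$ thus avoids $t$ for $k$ steps with probability at most $B/k$, so it is proper once $k>B$.

### 3.2 Programming RTDP

For the marked policy we need a run that follows a chosen pattern for exponentially many trials. We obtain it by making table entries record *when* their states were last visited.

**Definition 3 (Programs)** *A* program *has nodes $v_1,\dots,v_s$ and sinks $t$ and $\bot$. Each node has a rank in $\{1,\dots,s\}$ and numbered controls, which lead at random to later nodes or to sinks. There are three kinds of nodes.*

- *A* flag *has one control.*
- *An* alternator *has two controls, which lead deterministically to distinct flags $f_1,f_2$ of its own rank. It prescribes the control whose flag was visited less recently.*
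- *A* selector *has $c\ge2$ controls and a list of distinct flags $f_1,\dots,f_c$ of one common rank, smaller than its own. It prescribes control $u$ if $f_u$ is the most recently visited flag in the list.*

*An unvisited flag counts as older than a visited one. If none of a node's flags has been visited, it prescribes control 1. Transitions from flags and selectors lead to sinks or to nodes of larger rank.*

Given a program and an integer $m\ge1$, put

$$H=2m+3,\quad K=4m+8,\quad \rho=3^{-HK},\quad C=3s+8,\quad \theta=\frac{\rho}{2s},\quad \kappa=\frac{\theta}{8C}.$$

We build an SSP with $n=s+2H+2$ states. The sink $t$ is its goal, and $\bot$ is one of the two states of a trap.

*The clock.* There are states $w_j,w_j'$ for $1\le j\le H$, each with one control of cost 1. The initial state is $w_1$. State $w_j$ moves to $w_j'$. State $w_j'$ moves to each of $w_j$, $w_{j+1}$ and $v_1$ with probability $1/3$, where $w_{H+1}$ means $v_1$.

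*The jumps.* We add rare transitions, called jumps, to the program. A flag of rank $r$ jumps to $w_1$ with probability $\kappa^r$. A selector of rank $r$ whose flags have rank $r'$ jumps, under control $u$, to each $f_l$ with $l\ne u$ with probability $\kappa^{r-r'}/c$. The original probabilities are scaled down accordingly. Every control jumps with total probability at most $\kappa$.

*The heuristic and the costs.* Let $J(v_i)=2(s+1-i)$, with $J=2s$ on the clock and $J=0$ on the trap. For a node $v$ of rank $r$, let

$$g(v,u)=J(v)-\sum_jp(v,u,j)J(j)+\theta\kappa^r[\![u\ne1]\!].\tag{2}$$

**Lemma 3** *This SSP satisfies A1–A3, $J\in\mathcal J$, and $B\le C\le3n$.*

*Proof:* There are no self-loops. Each original transition lowers $J$ by at least 2, so (2) is at least $2-2s\kappa\ge1$. Also, $TJ=J$ on the program and $TJ=J+1$ on the clock and the trap.

Define $\bar J$ by adding to $J$ the amount $s+8$ at $w_j$, $s+7$ at $w_j'$, $s+3-i$ at $v_i$, and 2 on the trap. Let $\mu$ use control 1 in the program and go from the trap to $t$. Then $T_\mu\bar J\le\bar J$. On the clock and the trap this follows by substitution. At a node, an original transition lowers the added amount by at least 1, while jumps contribute at most $\kappa(s+8)\le1$.

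By iteration, the expected total cost of $\mu$ is at most $\bar J\le C$. In particular, $\mu$ is proper. □

The *period* consists of the first $2^m$ trials, cut short at the first jump or the first transition into the trap. A run is *regular* if, during the period,

(a) no jump occurs;

(b) $w_H$ is not visited;

(c) for each $j<H$, among any $K$ successive visits to $w_j'$, counted across trials, at least one moves to $w_{j+1}$.

**Lemma 4** *A run is regular with probability at least $1-2^{-m}$. In a regular run, each visit to $w_1$ during the period raises its entry by at least $\rho$.*

*Proof:* During the period, a trial passes through the clock once and visits each node at most once. So (a) fails with probability at most $2^ms\kappa\le2^{-m-2}$.

From $w_j$, a passage reaches $w_{j+1}$ with probability $1/2$ when $j<H$. So (b) fails with probability at most $2^m2^{-(H-1)}=2^{-m-2}$.

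A passage makes at most 3 visits to primed states in expectation. Each visit starts a violation of (c) with conditional probability at most $(2/3)^K\le2^{-2m-4}$. So (c) also fails with probability at most $2^{-m-2}$.

Now fix a regular run. Let $\delta_j(l)$ be the increase of the entry of $w_j$ at its $l$th visit in the period. We show by downward induction on $j$ that $\delta_j(l)\ge\rho_j:=3^{-K(H-j)}$. The case $j=H$ is vacuous.

Let $j<H$. We have $\delta_j(1)=1$, and $\delta_j(l+1)$ equals the increase at the $l$th visit to $w_j'$. That increase is at least one third of the combined increase of $w_j$ and $w_{j+1}$ since the preceding visit to $w_j'$, or since the start if $l=1$. Therefore $\delta_j(l+1)\ge\delta_j(l)/3$. Moreover, $\delta_j(l+2)\ge\rho_{j+1}/3$ if the $l$th visit to $w_j'$ moves to $w_{j+1}$.

For $l\le K+1$, the first inequality gives $\delta_j(l)\ge3^{-K}\ge\rho_j$. For larger $l$, condition (c) provides such a move at a visit $l'\in[l-K-1,l-2]$. Then $\delta_j(l)\ge3^{-(l-l'-2)}\rho_{j+1}/3\ge\rho_j$. □

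**Theorem 5** *In a regular run, before and after every step of the period, the prescribed control of every alternator and selector is its unique greedy control. At a node of rank $r$, its $Q$-value is smaller than the others by at least $\theta\kappa^r/2$.*

*Proof:* Let $D=J_k-J$. Then $0\le D\le C$, and $D=0$ at the sinks. The *stamp* $\sigma(f)$ of a flag is the value of $D(w_1)$ at the last visit to $f$, or 0 if there was none.

A trial visits at most one flag of each rank. By Lemma 4, if one of two flags of equal rank was visited more recently than the other, its stamp is larger by at least $\rho$.

We show by induction on $k$ that every node $v$ and every flag $f$ of rank $r$ satisfy

$$D(v)\le2C\kappa^r,\qquad 0\le D(f)-\kappa^r\sigma(f)\le2C\kappa^{r+1}.\tag{3}$$

This is clear for $k=0$. By (2) and (3), a node of rank $r$ satisfies

$$Q_{J_k}(v,u)-J(v)=\kappa^r\big(z_u+\theta[\![u\ne1]\!]+\xi_u\big),\tag{4}$$

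where

- for a flag, $z_1=D(w_1)$ and $0\le\xi_1\le2C\kappa$;
- for an alternator, $z_u=\sigma(f_u)$ and $0\le\xi_u\le2C\kappa$;
- for a selector, $z_u=c^{-1}\sum_{l\ne u}\sigma(f_l)$ and $0\le\xi_u\le4C\kappa$.

Here the successors of larger rank contribute at most $2C\kappa$ to $\xi_u$, and so do the errors allowed in the second part of (3).

An update makes $D(v)$ at most the value of (4) for $u=1$, which is at most $2C\kappa^r$. At a flag, it makes $D(v)$ equal to that value and the stamp equal to $z_1$. Thus (3) is preserved.

Recall that $4C\kappa=\theta/2$. If none of the node's flags has been visited, all $z_u$ vanish, and control 1 wins in (4) by at least $\theta\kappa^r/2$. Otherwise, $z_u$ is smallest for the prescribed control, by at least $\rho/s=2\theta$. That control wins by at least $(2\theta-\theta-\theta/2)\kappa^r$. □

A first application concerns rounding. In Theorem 1 the competing $Q$-values have the same limit, so the margins shrink geometrically. With polynomially many bits of precision, the greedy policy can still fail for exponentially long.

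**Corollary 6** *For every $m\ge2$ there are an SSP satisfying A1–A3, with $n=6m+9$ and $B\le3n$, a heuristic $J\in\mathcal J$, and a tolerance $\eta=2^{-O(m^2)}$ with the following property. Even if each evaluation of a $Q$-value has an arbitrary error of at most $\eta$, with probability at least $1-2^{-m}$ the greedy policy at every step of the first $2^m$ trials reaches $t$ with probability at most $2/m$.*

*Proof:* Let the flag $v_1$, of rank 1, move uniformly to flags $f_1,\dots,f_m$ of rank 2. Let $f_j$ move to a selector $x_j$ of rank 3 with list $f_1,\dots,f_m$. Control $j$ of $x_j$ leads to $t$, and the others lead to $\bot$.

Consider an exact regular run. It reaches $x_j$ only just after $f_j$, so the first $2^m$ trials avoid the trap. At any time all selectors prescribe the same control number, so only one of them points to $t$. The greedy policy therefore reaches $t$ with probability at most $1/m+s\kappa\le2/m$, where $s\kappa$ accounts for jumps.

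By (c), these trials take at most $M=2^m(2HK+3)$ steps. All margins are at least $\gamma=\theta\kappa^3/2$. Let $\eta=\gamma/(3M+3)$, and drive the inexact run with the same random transitions. While the controls agree, the tables differ by at most $k\eta$ after $k$ steps, because an update is nonexpansive in the maximum norm. The evaluated $Q$-values then differ by at most $\gamma/3$, so the greedy controls continue to agree in every state. □

### 3.3 The Marked Policy

The marked policy is immune to the examples of Section 3.1, since in visited states it uses only controls that RTDP has applied. However, it combines controls from different trials, and the combination can lead where no trial has gone.

**Theorem 7** *For all sufficiently large $m$ there are an SSP satisfying A1–A3, with $n=O(m\log m)$ and $B\le3n$, and a heuristic $J\in\mathcal J$ such that the following holds with probability at least $1-2^{-m}$. After each of the first $2^m$ trials, the marked policy reaches $t$ from the initial state with probability at most $1/m$. All data are rational, with a number of bits polynomial in $m$.*

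*Proof:* We build a program from *switches*. A switch has one input, two outputs called *up* and *down*, and the following 19 nodes.

- The input is an alternator whose first and second flags are $f'$ and $f''$.
- Flag $f'$ moves uniformly to flags $f_1,\dots,f_7$. Flag $f''$ moves to a flag $f_0$.
- For $0\le j\le7$, flag $f_j$ moves to a selector $x_j$.
- Selector $x_0$ has the list $f_1,\dots,f_7$, and its control $j$ leads to $x_j$.
- For $j\ge1$, selector $x_j$ has the list $f_0,f_j$. Its first control leads up and its second leads down.

In a switch of layer $l$, the input and $f',f''$ have rank $4l+1$. The flags $f_0,\dots,f_7$ have rank $4l+2$, the selector $x_0$ has rank $4l+3$, and the other selectors have rank $4l+4$.

Let $W=\lceil3\log_2m\rceil$ and $\Lambda=14(m+W)$. Take one switch $(l,y)$ for each layer $0\le l<\Lambda$ and height $1\le y\le W$. Its up output leads to $(l+1,\min\{y+1,W\})$. Its down output leads to $(l+1,y-2)$ if $y>2$ and to $t$ otherwise. Every position $(\Lambda,y)$ stands for $\bot$, and $v_1$ is the input of $(0,W)$.

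The resulting SSP has the stated size. Its numbers have $O(\Lambda\log(1/\kappa))$ bits. Fix a regular run, so that RTDP applies the prescribed controls throughout the period.

*Behavior of a switch.* Each odd-numbered pass goes through $f',f_j,x_j$ for some $j\ge1$ and leaves down. The next pass goes through $f'',f_0,x_0$ and the *same* $x_j$, and leaves up. This has two consequences.

(S1) At all times, RTDP has left the switch down at least as often as up.

(S2) Between trials, the marked policy leaves the switch down with probability at most $1/7$.

To see (S2), note that if $x_j$ is unvisited, then so is $f_j$, and the greedy control of $x_j$ leads up. After an even number of passes, all of $x_1,\dots,x_7$ therefore point up. After an odd number, exactly one points down and the input points to $f'$, so that selector is reached with probability $1/7$.

*RTDP avoids the trap.* Let $\phi(l,y)=(20/19)^l(5/4)^y$ and $\phi(t)=0$. Leaving a switch up changes $\phi$ by at most $+30/95$ times its value at that switch. Leaving down changes it by at most $-31/95$ times that value. By (S1), the changes over all passes so far have a nonpositive sum.

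If trial $N\le2^m$ were the first to enter the trap, summing over the first $N$ trials would give

$$(20/19)^\Lambda\le N\phi(0,W)\le2^m(5/4)^W.$$

This is impossible because $(20/19)^{14}>2$. Hence the period covers all $2^m$ trials, and the trap stays unvisited. If the marked policy enters the trap, it never leaves.

*The marked policy rarely reaches the goal.* Fix the marked policy after one of these trials and first ignore jumps. Let $\psi=2^{-y}$ at switch $(l,y)$, with $\psi(t)=1$ and $\psi(\bot)=0$. If $y<W$, then by (S2) the expected value of $\psi$ after the switch is at most

$$\Big(\frac17\cdot4+\frac67\cdot\frac12\Big)2^{-y}=2^{-y}.$$

If $y=W$, it is at most $2\cdot2^{-W}$. So $\psi$ starts at $2^{-W}$, and its expectation grows by at most $2^{-W}$ per layer. Allowing for jumps, the probability of reaching $t$ is at most

$$(\Lambda+1)2^{-W}+s\kappa=O(m^{-2}).$$

This is at most $1/m$ for large $m$. □

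The same proof applies if unvisited states use the control that is greedy for the heuristic instead of the current table.

## 4. Upper Bounds

This section shows that Theorem 7 is nearly optimal and that the frequency policy escapes it. Fix $0<\varepsilon<1$. Let $\Gamma(i,u)=Q_{J^*}(i,u)-J^*(i)\ge0$. Call a pair, or a step that uses it, *poor* if $\Gamma(i,u)>\varepsilon/2$. Let $\mathcal F_k$ be the history up to and including the choice of $U_k$.

The first lemma is a form of the potential argument of Bonet (n.d., Theorem 8) and Efroni et al. (2019).

**Lemma 8** *Suppose A1–A3 hold and $J\in\mathcal J$.*

*(i) RTDP makes at most $2\Delta/\varepsilon$ poor steps in expectation.*

*(ii) Its first $N$ trials take at most $NB+\Delta$ steps in expectation.*

*(iii) If $G$ has no poor pair, the aborted run of any policy has expected cost at most $(1+\varepsilon)J^*(1)$ and expected length at most $2B$.*

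*Proof:* Let $e_k=J^*-J_k$ and $\Phi_k=\sum_{i\ne X_k}e_k(i)\ge0$. Since $Y_k\ne X_k$,

$$\Phi_{k+1}\le\Phi_k+e_{k+1}(X_k)-e_k(Y_k).$$

The update gives $e_{k+1}(X_k)=E[e_k(Y_k)\mid\mathcal F_k]-\Gamma(X_k,U_k)$. Hence $E\sum_k\Gamma(X_k,U_k)\le\Phi_0\le\Delta$, which implies (i).

Next, $g(i,u)-\Gamma(i,u)$ is the expected decrease of $J^*$ in one transition. Its expected sum along a walk from state 1, up to any bounded stopping time, is therefore at most $J^*(1)$. Applying this to each trial and using $g\ge1$ and monotone convergence gives (ii).

For pairs that are not poor, $g-\Gamma\ge(1-\varepsilon/2)g$. Since $(1-\varepsilon/2)^{-1}\le1+\varepsilon$, the same argument gives (iii). □

**Theorem 9** *Suppose A1–A3 hold and $J\in\mathcal J$. The expected number of trials after which the marked policy is not $\varepsilon$-good is at most*

$$(1+2\Delta/\varepsilon)\,(7B/\varepsilon)^n .$$

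*Proof:* Call step $k$ *bad* if a trial ended at step $k-1$ and the marked policy was then not $\varepsilon$-good. The *$j$-stretch* from a stopping time $\tau$ is the longest sequence of steps $\tau,\tau+1,\dots$ that has no poor step and visits at most $j$ distinct states. It may be empty or infinite.

Let $M=3+4B/\varepsilon\le7B/\varepsilon$. We claim that, given $\mathcal F_\tau$, the $j$-stretch contains at most $M^j-1$ bad steps in expectation. This is trivial for $j=0$.

For $j\ge1$, divide the steps from $\tau$ onward into *blocks*. Each block consists of a $(j-1)$-stretch and the one step after it, if there is one. A completed block inside the $j$-stretch visits exactly $j$ states. All such blocks therefore visit the same set $A$, which is known at the end of the first block.

Call a pair *risky* if it leaves $A\cup\{t\}$ with probability greater than $\varepsilon/(2B)$. After the first block, each risky step in the stretch ends the stretch with at least that probability. So there are at most $2B/\varepsilon$ such steps in expectation.

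Suppose a bad step $k$ of the stretch lies in block $l\ge3$. Then $1=X_k\in A$. Block $l-1$ visited all of $A$, so every mark on $A$ just before step $k$ was set in block $l-1$ or $l$, and none is poor.

One of these marks must be risky. Otherwise, let $G$ consist of the marked pairs on $A$. By Lemma 8(iii), the marked policy would abort with probability at most $2B\cdot\varepsilon/(2B)=\varepsilon$ and would be $\varepsilon$-good.

Each risky step accounts in this way for at most two blocks. The expected number of blocks containing a bad step of the stretch is thus at most $2+4B/\varepsilon=M-1$.

The first such step in a block is a stopping time. The rest of the block lies within the $(j-1)$-stretch from that time and one further step. By induction, it has at most $M^{j-1}$ bad steps in conditional expectation. The total is at most $(M-1)M^{j-1}\le M^j-1$, which proves the claim.

Finally, divide the whole run into pieces, each an $n$-stretch followed by a poor step, if there is one. By Lemma 8(i), there are at most $1+2\Delta/\varepsilon$ pieces in expectation. Each has at most $M^n$ bad steps in conditional expectation. □

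**Theorem 10** *Suppose A1–A3 hold and $J\in\mathcal J$. After $N$ trials, the frequency policy is $\varepsilon$-good with probability at least $1-12nB/(\varepsilon^2N)$.*

*Proof:* We may assume $N\ge n$, since otherwise the bound is trivial. Sums over $k$ range over the steps of the first $N$ trials. Let $F$ be the number of poor steps among them, and let $G$ consist of the pairs used that are not poor.

Let $h(i)$ be the probability that the frequency policy aborts when started from $i$. Thus $h(t)=0$, and $h=1$ in unvisited non-goal states. By Lemma 8(iii), it suffices to have $h(1)\le\varepsilon$.

Multiply the one-step equation for $h(i)$ by the number of visits to $i$, and sum over the visited states. This gives

$$\sum_kh(X_k)\le F+\sum_k\sum_jp(X_k,U_k,j)h(j).$$

The left side equals $Nh(1)+\sum_kh(Y_k)$. Since $0\le h\le1$,

$$Nh(1)\le F+\sum_{j=1}^n|Z_j|,\qquad Z_j=\sum_k\big(p(X_k,U_k,j)-[\![Y_k=j]\!]\big).$$

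Each $Z_j$ is a stopped martingale whose increments have conditional variance at most $p(X_k,U_k,j)$. By Lemma 8(ii), $\sum_jEZ_j^2\le NB+\Delta\le2NB$. The Cauchy–Schwarz and Markov inequalities give

$$P\Big(\sum_j|Z_j|>\varepsilon N/2\Big)\le\frac{8nB}{\varepsilon^2N}.$$

By Lemma 8(i), $P(F>\varepsilon N/2)\le4nB/(\varepsilon^2N)$. Adding the two bounds finishes the proof. □

## 5. Discussion

Most guarantees for RTDP describe its estimates or the controls it applies while it keeps learning. This is true of the convergence theorem of Barto et al. (1995), of Bonet's bound on the length of a trial, and of the bounds of Strehl, Li, and Littman (2006) for a modified algorithm. Our examples are consistent with these results.

The closest positive results on the greedy policy are those of Efroni et al. (2019), extended to lookahead by Efroni, Ghavamzadeh, and Mannor (2020). Their tables are indexed by time, so an update cannot affect a later choice in the same trial. Each trial therefore follows the policy determined by the table at its start. Leclère (2026) treats discounted problems for a variant that freezes the policy during a trial and updates afterwards, and notes that the classical order of operations needs a separate argument. Theorem 1 shows that for SSPs with the classical order, the corresponding statement about the greedy policy is false.

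It was known that a policy greedy for a lower bound carries no guarantee *before* convergence. This motivates the upper bounds maintained by McMahan, Likhachev, and Gordon (2005); see also Hansen (2011). Theorem 1 shows that the failure can last for the entire infinite run. It does not apply to Labeled RTDP (Bonet & Geffner, 2003), whose labeling procedure updates states that the trials do not visit.

Some ingredients of our proofs are borrowed. Alternators are rotor-routers, and the argument with $\phi$ is a standard way to compare rotor walks with random walks (Holroyd & Propp, 2010). Making an algorithm run a counter is familiar from lower bounds for Policy Iteration (Fearnley, 2010). The frequency policy is the empirical version of the classical passage from an occupation measure to a stationary policy (Altman, 1999). To our knowledge, the examples, the simulation by time stamps, and the bounds for the marked policy are new.

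In summary, the properness hypothesis in Bonet's loss bound cannot be obtained by running RTDP longer. The same algorithm needs infinitely many, exponentially many or polynomially many trials in the worst case, depending only on how its output is read.

Two questions remain open. The exponents in Theorems 7 and 9 differ by a factor of order $\log^2n$. Also, Theorem 7 uses very small transition probabilities, and we do not know whether it holds when all positive probabilities are bounded below by a constant.

## References

Altman, E. (1999). *Constrained Markov Decision Processes.* Chapman & Hall/CRC.

Barto, A., Bradtke, S., & Singh, S. (1995). Learning to act using real-time dynamic programming. *Artificial Intelligence*, *72*, 81–138.

Bertsekas, D. (1995). *Dynamic Programming and Optimal Control.* Athena Scientific.

Bonet, B. (n.d.). New convergence results for stochastic shortest-path problems and real-time dynamic programming. Manuscript, University of California, Los Angeles.

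Bonet, B., & Geffner, H. (2003). Labeled RTDP: Improving the convergence of real-time dynamic programming. In *Proceedings of ICAPS-03*.

Efroni, Y., Ghavamzadeh, M., & Mannor, S. (2020). Online planning with lookahead policies. In *Proceedings of NeurIPS-20*. arXiv:1909.04236.

Efroni, Y., Merlis, N., Ghavamzadeh, M., & Mannor, S. (2019). Tight regret bounds for model-based reinforcement learning with greedy policies. In *Proceedings of NeurIPS-19*. arXiv:1905.11527.

Fearnley, J. (2010). Exponential lower bounds for policy iteration. In *Proceedings of ICALP-10*. arXiv:1003.3418.

Hansen, E. (2011). Suboptimality bounds for stochastic shortest path problems. In *Proceedings of UAI-11*. arXiv:1202.3729.

Hansen, E., & Zilberstein, S. (2001). LAO\*: A heuristic search algorithm that finds solutions with loops. *Artificial Intelligence*, *129*, 35–62.

Holroyd, A., & Propp, J. (2010). Rotor walks and Markov chains. *Contemporary Mathematics*, *520*, 105–126.

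Leclère, V. (2026). SDDP has polynomial iteration complexity in the horizon. arXiv:2610.12713.

McMahan, H. B., Likhachev, M., & Gordon, G. (2005). Bounded real-time dynamic programming: RTDP with monotone upper bounds and performance guarantees. In *Proceedings of ICML-05*.

Strehl, A., Li, L., & Littman, M. (2006). PAC reinforcement learning bounds for RTDP and Rand-RTDP. AAAI Workshop Technical Report WS-06-11.
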